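# Stagewise MA-LDP: A Phase Transition in the Horizon Dependence of Locally Private Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The MA-LDP framework for multi-agent reinforcement learning requires a user's message to hide a change in one component of each agent's data. We take a component to be one stage of an episode and ask how small the regret can be. We study linear mixture MDPs with $n$ agents, feature dimension $D=nd$, horizon $H$ and $K$ episodes, with known rewards, a fixed initial state and Markov policies. Fix $D\ge4$ and a pure privacy parameter $\epsilon$, and let $K$ exceed a fixed power of $H$. We show that the minimax regret is $\tilde\Theta(H^2\sqrt K)$ if $\epsilon<\log D$, and $\tilde\Theta(H^{3/2}\sqrt K)$ if $\epsilon\ge80\log(D+1)$. The first rate is also unavoidable when the whole trajectory is protected, and the second is the rate without privacy. The exponent of the horizon therefore changes at a privacy level that does not depend on the horizon. The lower bound covers every mechanism, including adaptively chosen ones. The algorithms are not computationally efficient, and the range between the two thresholds remains open.

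## 1 Introduction

Local differential privacy (LDP) in reinforcement learning usually protects a user's entire trajectory. The MA-LDP framework (Anonymous, 2025) asks for less. Its Definition 1 compares two users only when, for each agent, their data differ in exactly one component, and its privacy analysis indexes the data by stage. With Gaussian or Laplace noise, that paper states a regret bound of order $D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon$. It leaves better upper bounds and a matching lower bound open.

The weaker requirement suggests that much of the cost of privacy could be avoided. A transition matters for regret when it changes the rest of the episode. Such a transition changes many stages, so a guarantee about one stage does little to hide it. One might then expect the non-private dependence $H^{3/2}$ on the horizon. We show that this expectation holds when $e^\epsilon$ is a sufficiently large power of the dimension, and fails when $e^\epsilon$ is smaller than the dimension.

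Our contributions, all for known rewards, a fixed initial state and Markov policies, are as follows.

**(a) A lower bound for protecting one stage.** For each $\epsilon<\log D$, long horizons and $K\ge H^2$, every $(\epsilon,0)$-private algorithm has worst-case regret $\tilde\Omega(H^2\sqrt K)$, with a constant depending on $D$ and $\epsilon$. For $\epsilon\le1$, $D\ge4$ and large $K$, the bound is $\tilde\Omega(DH^2\sqrt K/\epsilon)$. It extends to small $\delta>0$.

**(b) A matching algorithm.** Regret $\tilde O(D^2H^2\sqrt K/\min\{\epsilon,1\})$ is attainable with one private bit per stage. For $\epsilon\le1$ this settles the dependence on $H$, $K$ and $\epsilon$ up to logarithms.

**(c) The threshold is necessary.** For $\epsilon\ge80\log(D+1)$, regret $\tilde O(D^3H^{3/2}\sqrt K)$ is attainable, up to an additive term $\mathrm{poly}(D,H)K^{1/4}$. No fixed $\epsilon$ permits this when whole trajectories are protected.

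### 1.1 Related Works

Zhou et al. (2021) determined the non-private minimax regret $\tilde\Theta(DH^{3/2}\sqrt K)$ for linear mixture MDPs. Under trajectory-level LDP with $\epsilon\le1$, Liao et al. (2021) give a lower bound $\Omega(DH^{3/2}\sqrt K/\epsilon)$ and a $K^{3/4}$ upper bound. Our lower bound is larger by $\sqrt H/\log(H/\epsilon)$ and assumes less privacy.

Tabular LDP was introduced by Garcelon et al. (2021) and sharpened by Richard (2026). Yang (2026) proves a lower bound $\Omega(H^2S\sqrt K/\epsilon)$ for time-homogeneous MDPs with $S\gtrsim H^4$ states. That result protects whole trajectories and fixes the channel in advance. Our instances have a fixed dimension per stage and allow adaptive channels. For locally private linear contextual bandits, square-root regret is due to Li et al. (2024) and Chen et al. (2025).

Protecting one coordinate of a record is known as per-attribute privacy (Ghazi et al., 2022). We know of no earlier result in which it produces a transition in a regret exponent.

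Several of our tools are borrowed. Combination locks are a standard obstacle to exploration, and the rare jump to a rewarding absorbing state follows Zhou et al. (2021). Li et al. (2024) exploit the fact that LDP hides events of probability about $K^{-1/2}$. Our algorithm eliminates models through low-rank residuals, as do Jiang et al. (2017) and Sun et al. (2019), and its analysis uses barycentric spanners (Awerbuch and Kleinberg, 2004). Our randomizers adapt the spherical mechanism of Duchi et al. (2018) and the smooth sensitivity method of Nissim et al. (2007). No theorem of the MA-LDP paper is used.

## 2 Preliminaries

**Multi-agent MDP.** There are $n$ agents, a finite global state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. Each episode starts at $s_1=s_{in}$ and has $H\ge2$ stages. The agents' average reward $\bar r_h(s,a)\in[0,1]$ is deterministic and known.

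**Linear transitions.** Let $D=nd\ge2$. The transition law is
$$P_{\theta,h}(s'\mid s,a)=\langle\phi(s'\mid s,a),\theta_h\rangle,\qquad \theta_h\in\mathbb R^D .$$
The known features satisfy $\|\sum_{s'}\phi(s'\mid s,a)V(s')\|_2\le H$ for all $V:\mathcal S\to[0,H]$. Let $\Theta$ be the compact set of parameters that define valid kernels and satisfy $\|\theta_h\|_2\le\sqrt D$. The true parameter is $\theta^\star\in\Theta$.

**Performance metric.** A trajectory is $\tau=((s_h,a_h))_{h\le H}$, and its normalized return is $f_0(\tau)=H^{-1}\sum_h\bar r_h(s_h,a_h)$. We write $\mathbb E^\pi_\theta$ for expectation under policy $\pi$ and parameter $\theta$. The regret of policies $\pi_1,\dots,\pi_K$ is
$$R_K=H\sum_{k=1}^K\Big(\max_\pi\mathbb E^\pi_{\theta^\star}f_0-\mathbb E^{\pi_k}_{\theta^\star}f_0\Big).$$
Logarithms are natural, and a tilde hides logarithmic factors in $D,H,K$ and $1/\epsilon$.

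## 3 Stagewise LDP for MARL

Let $\mathrm{dist}(\tau,\tau')$ be the number of stages at which two trajectories differ.

**Definition 1 (Stagewise MA-LDP).** A mechanism $\mathcal M$ on $(\mathcal S\times\mathcal A)^H$ is $(\epsilon,\delta)$-private if, whenever $\mathrm{dist}(\tau,\tau')=1$,
$$\Pr(\mathcal M(\tau)\in\mathcal E)\le e^\epsilon\Pr(\mathcal M(\tau')\in\mathcal E)+\delta\quad\text{for every event }\mathcal E .$$

The MA-LDP paper does not define a component formally. If each agent records the global state and joint action, with one component per stage, its definition implies ours. Conversely, our algorithms need a report from only one agent, so they satisfy its definition under this reading. If a component is instead a whole trajectory, the requirement is stronger and our lower bound still applies.

**Protocol.** In episode $k$, the server uses its random seed and the past messages to choose a deterministic Markov policy $\pi_k$ and a private mechanism $\mathcal M_k$. It then receives $\mathcal M_k(\tau_k)$. No other information passes between episodes. Randomized Markov policies are covered by giving their coins to the server.

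We write $R_K^\star$ for the minimax expected regret, in the worst case over all known structures with the given $n$, $d$ and $H$.

## 4 Elimination Algorithm

Both upper bounds use the same server routine. Fix an optimal deterministic policy $\pi_\theta$ for each $\theta$, and put $\Pi(\Theta')=\{\pi_\theta:\theta\in\Theta'\}$. All such selections are made by fixed measurable rules. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of the trajectory that contains $f_0$. The *disagreement* of a compact set $\Theta'$ is
$$\eta(\Theta')=\max\{\mathbb E^\pi_\theta f-\mathbb E^\pi_{\theta'}f:\ \theta,\theta'\in\Theta',\ \pi\in\Pi(\Theta'),\ f\in\mathcal F\}.$$
For a compact $\Theta_0\subseteq\Theta$, a *probe* is a triple $(\pi,\theta,f)\in\Pi(\Theta_0)\times\Theta_0\times\mathcal F$.

**Definition 2 (Test family).** A test family of size $I$ and cost $S$ has two parts.

- Linear spaces $\mathcal L_1,\dots,\mathcal L_I$ of continuous functions on $\Theta_0$, with $\dim\mathcal L_i\le p_i$. Each has a Euclidean norm $|\cdot|$ that dominates the supremum norm.
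- For each probe, known numbers $\sigma_i>0$ and a private mechanism whose output determines elements $\hat Z_i\in\mathcal L_i$.

Whenever $\theta^\star\in\Theta_0$ and the probe's policy is played, the means $\mu_i=\mathbb E\hat Z_i$ must satisfy:

- **(T1)** $|\mu_i(\theta^\star)|\le\sigma_i/\sqrt K$;
- **(T2)** $\sum_i\mu_i(\theta)=\mathbb E^\pi_{\theta^\star}f-\mathbb E^\pi_\theta f$;
- **(T3)** $\mathbb E|\hat Z_i|^2\le\sigma_i^2$ and $\sum_ip_i^2\sigma_i^2\le S$.

Given a target accuracy $\xi>0$, let $L$ be the least odd integer at least $16\log(2KI\max_ip_i)$, and let $\Gamma=6400L^4S/\xi$.

**Algorithm 1.** Start with $\Theta'=\Theta_0$. While $\eta=\eta(\Theta')>\xi$, perform the following round.

1. Choose $\pi,f,\theta^1,\theta^2$ attaining $\eta$. The round uses the two probes $(\pi,\theta^1,f)$ and $(\pi,\theta^2,f)$.
2. For levels $N=1,2,4,\dots$:
   - Run each probe on $L$ groups of $N$ episodes. Let $\hat\mu_i$ be the pointwise median of its group averages of $\hat Z_i$.
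   - *Flag* $i$ at this level if, for either probe, $|\hat\mu_i(\theta)|\ge12\sqrt{Lp_i}\,\sigma_i/\sqrt N$ at that probe's own parameter $\theta$.
   - Leave the loop if $\sum_{i\text{ flagged}}1/(Lp_i)\ge N\eta/\Gamma$.
3. Using the last level, delete every $\theta'$ with $|\hat\mu_i(\theta')|>3\sigma_i/\sqrt N$ for some $i$ and either probe.

Return $\Theta'$. If $\Theta'$ becomes empty, play arbitrarily and send no further messages.

**Lemma 1.** Suppose that $\theta^\star\in\Theta_0$ and that Algorithm 1 runs for at most $K$ episodes. With probability at least $1-1/K$, it never deletes $\theta^\star$ and incurs regret $O(HL^5(1+IS/\xi))$ while running. On this event, if it returns $\Theta'$, every policy in $\Pi(\Theta')$ has regret at most $2H\xi$ per episode.

The proof is in Appendix A.

## 5 Main Results

Write $\bar\epsilon=\min\{\epsilon,1\}$, where $\epsilon>0$.

**Theorem 1 (Lower bound).** Let $A$ be an integer with $e^\epsilon<A\le D$, and put
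$$\gamma=1-e^\epsilon/A,\qquad\Lambda=A\gamma^3e^{-2\epsilon},\qquad\ell=1+\lceil\gamma^{-1}\log(H/\bar\epsilon^2)\rceil .$$
There is an absolute constant $c_0>0$ such that, if $H\ge2\ell+4$, then for all $K$ and all $\delta\ge0$,
$$R_K^\star\ge c_0\min\Big\{HK,\ \frac{DH^2}{A\ell}\cdot\frac{\sqrt{\Lambda K}}{\bar\epsilon},\ \frac{DH^2}{A\ell}\cdot\frac{\Lambda}{\delta}\Big\}.$$
The last term is omitted when $\delta=0$.

In particular, suppose that $\epsilon\le1$, $D\ge4$, $\delta\le\epsilon/\sqrt K$ and $H\ge C\log(2/\epsilon)$ for a suitable absolute constant $C$. Taking $A=4$ gives
$$R_K^\star=\Omega\Big(\min\Big\{HK,\ \frac{DH^2\sqrt K}{\epsilon\log(H/\epsilon)}\Big\}\Big).$$

**Theorem 2 (Upper bound at every privacy level).** There is an $(\epsilon,0)$-private algorithm with $\mathbb ER_K=\tilde O(D^2H^2\sqrt K/\bar\epsilon)$.

**Theorem 3 (Upper bound above the threshold).** If $\epsilon\ge80\log(D+1)$, there is an $(\epsilon,0)$-private algorithm with
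$$\mathbb ER_K=\tilde O\big(D^3H^{3/2}\sqrt K+D^{48}H^{27}K^{1/4}\big).$$

The proofs are in Appendices B, C and D. The next two sections give the constructions.

## 6 Below the Threshold: Rarely Entered Locks

The hard instance separates the decision that earns a reward from the visible jump to that reward. A lock of logarithmic length lies between them.

**Setup.** Let $m=\lfloor D/A\rfloor$, $B=\lfloor H/(2\ell+4)\rfloor$ and $0<q\le1/(4mB)$. The states are a home state $o=s_{in}$, an absorbing goal $g$, and lock states $1,\dots,m$. Each agent chooses an element of $\mathbb Z_A$. The *symbol* of a joint action is their sum.

The first $B(\ell+2)$ stages form $B$ blocks of length $\ell+2$. In block $i$, lock $x$ has an unknown key $\kappa_{i,x}\in\mathbb Z_A^\ell$. A block starting at stage $t$ works as follows.

- At stage $t$, state $o$ moves to each lock with probability $2q$.
- At stage $t+j$, for $1\le j\le\ell$, a lock state is retained if the symbol equals the $j$-th digit of its key. Otherwise the state returns to $o$. For $j=1$ only, the correct symbol retains the lock with probability $1/2$.
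- At stage $t+\ell+1$, a lock state moves to $g$, and $o$ moves to $g$ with probability $1/(4B)$.

In all other cases the state is unchanged. Every agent receives reward $1$ in $g$ at stages after $H/2$, and reward $0$ otherwise.

**Why these locks are hard.** A guess matches the first $j$ digits with probability $A^{-j}$. It then changes about $j$ stages, which a mechanism can amplify by about $e^{\epsilon j}$. When $e^\epsilon<A$, partial matches carry a summable amount of information. A full match is conspicuous, but the key length makes it rare enough to be negligible.

## 7 Above the Threshold: Stopped Reports

The value process of an episode is a bounded martingale, so its total variance is bounded. We want privacy noise with the same property. The obstacle is that changing one state can create a large spike in this process. We step over such spikes using stopping times. We then separate reports by the number of poorly understood states they involve.

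Put $b=D+1$, $w=1+\lceil\log_bH\rceil$ and $Y=b^w$. Then $w\le H$ and $bH\le Y\le b^2H$.

**Warm-up.** First run Algorithm 1 on $\Theta$, with $\mathcal F$ consisting of $f_0$ and all indicator functions, to accuracy
$$\xi_0=Y^{-22}K^{-1/4}.$$
Appendix C supplies the test family. Call the output $\Theta_0$. Under any policy in $\Pi(\Theta_0)$, any two parameters in $\Theta_0$ give trajectory laws within total variation $\xi_0$.

Now fix a probe $(\pi,\theta,f_0)$ for $\Theta_0$. The mechanism will read only the states, with actions supplied by $\pi$. All definitions below apply to arbitrary state sequences, including infeasible ones.

Pad the episode on both sides with fixed dummy states, which have zero reward and parameter-free transitions. Let $V_h$ be the value function of $\pi$ under $\theta$, divided by $H$, and set
$$M_h=\frac1H\sum_{t<h}\bar r_t(s_t,\pi_t(s_t))+V_h(s_h)\in[0,1].$$
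This is a martingale under $\theta$.

**Rare and critical states.** Define
$$e_h(s)=\max_{\theta'\in\Theta_0}\big\|(P_{\theta',h}-P_{\theta,h})(\cdot\mid s,\pi_h(s))\big\|_1,\qquad\rho_h(s)=\mathbb E^\pi_\theta\Big[\sum_{t\ge h}e_t(s_t)\ \Big|\ s_h=s\Big],$$
with $e_h=0$ outside $1\le h<H$. A state at stage $h$ is *rare* if $\rho_h(s)>\zeta_0$ and *critical* if $\rho_h(s)>\zeta_1$, where
$$\zeta_0=Y^{-8}K^{-1/4},\qquad\zeta_1=K^{-1/4}.$$

**Stopping times.** Divide the integers into windows $W_j=\{(j-1)w+1,\dots,jw\}$. Let $m_j$ be the lower median of $(V_h(s_h))_{h\in W_{j-1}}$. Let $T_j$ be the first stage $h=\min W_j+u$ in $W_j$ such that
$$|V_h(s_h)-m_j|\le b^u/H. \tag{1}$$
Such a stage exists because $b^{w-1}\ge H$. For $0\le j\le J=\lceil H/w\rceil$, put
$$G_j=M_{T_{j+1}}-M_{T_j}.$$
Then $|G_j|\le1$ and $\sum_jG_j=f_0-\mathbb E^\pi_\theta f_0$. Moreover, $G_j$ depends only on the states in $\mathcal B_j=W_{j-1}\cup W_j\cup W_{j+1}$.

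**Tags.** Let $U_j$ be the first stage in $W_{j-1}$ whose state is not rare, and let $c_j$ be the number of critical states in $\mathcal B_j$. If every state in $W_{j-1}$ is rare, call $j$ *blind*, and instead set $U_j=\max W_{j-1}$ and $c_j=3w$. For $0\le c\le3w$, put $y_{j,c}=G_j\mathbf 1\{c_j=c\}$.

**Compensators.** For $\theta'\in\Theta_0$ and a set $X$ of stages, let $\mathbb E^X$ keep the states through stage $U_j$ and resample the rest. It uses the kernels of $\theta'$ at stages in $X$ and those of $\theta$ elsewhere. Define
$$C_{j,c}(\theta')=\mathbb E^{\varnothing}y_{j,c}+\sum_{h=U_j}^{\max\mathcal B_j-1}\big(\mathbb E^{[h,h+c]}y_{j,c}-\mathbb E^{[h+1,h+c]}y_{j,c}\big),\qquad Z_{j,c}=y_{j,c}-C_{j,c}. \tag{2}$$
Each summand is affine separately in $\theta'_h,\dots,\theta'_{h+c}$. Hence $Z_{j,c}$ lies in a space $\mathcal L_{j,c}$ that does not depend on the probe and has dimension at most
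$$p_c=3w\,b^{c+1}.$$

**Lemma 2.** For every state sequence and every $\theta'\in\Theta_0$,
$$\big|C_{j,c}(\theta')-\mathbb E^{[U_j,\infty)}y_{j,c}\big|\le2\zeta_0\zeta_1 .$$
If $j$ is not blind, then also $\|C_{j,c}\|_\infty\le2Y^{-8}$.

**Noise scale.** Set
$$\Phi_j(\tau)=\sum_cb^{2c}\|Z_{j,c}\|_\infty,\qquad\alpha_j(\tau)=\max\Big\{\frac1H,\ \max_{\tau'}b^{-7\,\mathrm{dist}(\tau,\tau')}\Phi_j(\tau')\Big\}.$$
The scale $\alpha_j$ dominates $\Phi_j$ and depends only on the states in $\mathcal B_j$. Changing one state changes it by a factor of at most $b^7$.

**Lemma 3.** We have $\alpha_j\le2Y^6$ for every state sequence, and $\sum_j\mathbb E^\pi_\theta\alpha_j^2=O(b^2)$.

The user releases one real number for each $j$, with noise proportional to $\alpha_j$. Appendix D shows that these reports form a test family of size $O(H)$ whose cost is only polylogarithmic in $H$.

## 8 Comparison of the Privacy Regimes

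We use one published lower bound. For $D\ge4$, $H\ge3$ and $K\ge D^2H$, Zhou et al. (2021) give linear mixture MDPs on which every algorithm, private or not, has worst-case expected regret $\Omega(DH^{3/2}\sqrt K)$. Their instances have known rewards and a fixed initial state, and can be taken with $\|\theta_h\|_2\le2$. They belong to our class if one agent chooses the action.

**Corollary 1 (Phase transition).** Fix $D\ge4$ and $\epsilon>0$, and let $\delta=0$. For all sufficiently large $H$ and all $K\ge H^{102}$,
$$R_K^\star=\begin{cases}\tilde\Theta(H^2\sqrt K)&\text{if }\epsilon<\log D,\\[2pt] \tilde\Theta(H^{3/2}\sqrt K)&\text{if }\epsilon\ge80\log(D+1),\end{cases}$$
with constants depending on $D$ and $\epsilon$. The first line needs only $K\ge H^2$.

The first line combines Theorem 1, with $A=D$, and Theorem 2. The second combines Theorem 3 and the bound just quoted.

| Source | Privacy | Lower bound | Upper bound |
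|---|---|---|---|
| MA-LDP, as stated there | one component | none | $D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon$ |
| Liao et al. (2021) | trajectory, $\epsilon\le1$ | $DH^{3/2}\sqrt K/\epsilon$ | $D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon$ |
| Theorems 1, 2 | stage, $\epsilon\le1$ | $DH^2\sqrt K/\epsilon$ | $D^2H^2\sqrt K/\epsilon$ |
| Theorems 1, 2 | stage, fixed $D$ and $\epsilon<\log D$ | $H^2\sqrt K$ | $H^2\sqrt K$ |
| Theorem 3; Zhou et al. | stage, $\epsilon\ge80\log(D+1)$ | $DH^{3/2}\sqrt K$ | $D^3H^{3/2}\sqrt K$ |

Table 1: Leading terms for large $H$ and $K$, without logarithms. The two earlier upper bounds also allow varying initial states.

**Remark 1.** The transition is a feature of stagewise privacy. Under trajectory-level $(\epsilon,0)$-LDP, the same locks give regret $\Omega(\min\{HK,\ e^{-\epsilon/2}DH^2\sqrt K\})$ for every $\epsilon$ and all $H\ge8$. The proof is at the end of Appendix B.

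**Remark 2.** The number of agents affects the exponent of the horizon. For fixed $d$ and $\epsilon$, the exponent is $2$ as soon as $n>e^\epsilon/d$.

## 9 Discussions

**Conclusions.** In our setting with $\epsilon\le1$, no choice of private noise, bounded or unbounded, removes the factor $H^2\sqrt K/\epsilon$, provided $\delta$ is small. This holds even though only one stage is protected. The benefit of stagewise privacy for the horizon exponent appears at $\epsilon$ of order $\log D$.

**Future works.** We do not know whether the exponent jumps at a single value of $\epsilon$ or takes intermediate values between our thresholds. For $\epsilon\le1$, a factor $D$ separates our bounds.

**Limitations.** The upper bounds assume known rewards and a fixed initial state. They rely on a server that chooses the joint policy and optimizes over all models. The constant $80$ and the additive term in Theorem 3 are large, so that theorem describes a limit of the model and is not a practical method.

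# Appendix

We repeatedly use the spanner property. A compact subset of a $p$-dimensional vector space contains at most $p$ elements such that every element of the set is a combination of them with coefficients in $[-1,1]$. To see this, choose from the set a basis of its span with maximal volume, and apply Cramer's rule.

## A Proof of Lemma 1

**Step 1: Estimation.** By (T3) and Chebyshev's inequality, a group average is within $2\sigma_i/\sqrt N$ of $\mu_i$ in supremum norm with probability at least $3/4$. By Hoeffding's inequality,
$$\|\hat\mu_i-\mu_i\|_\infty\le2\sigma_i/\sqrt N$$
except with probability $e^{-L/8}$. There are at most $KI$ estimates, so all satisfy this bound with probability at least $1-1/K$. We work on that event.

Since $N\le K$, (T1) shows that $\theta^\star$ survives. Every survivor $\theta'$ of a round satisfies $|\mu_i(\theta')|\le5\sigma_i/\sqrt N$. Also, $\|\mu_i\|_\infty\le\sigma_i$ by (T3).

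For $\theta\in\Theta'$ and $\pi^\star=\pi_{\theta^\star}$,
$$\mathbb E^{\pi^\star}_{\theta^\star}f_0\le\mathbb E^{\pi^\star}_{\theta}f_0+\eta\le\mathbb E^{\pi_\theta}_{\theta}f_0+\eta\le\mathbb E^{\pi_\theta}_{\theta^\star}f_0+2\eta .$$
Thus an episode costs at most $2H\eta$. This also proves the last assertion of the lemma.

**Step 2: Each index is flagged at the end of fewer than $Lp_i$ rounds.** Suppose that $i$ is flagged at the last level of $t_0=Lp_i$ rounds. Number these rounds in order. Let $\theta^{(t)},\mu^{(t)},\sigma^{(t)},N^{(t)}$ belong to the probe that flagged $i$ in the $t$-th of them, and set
$$X_{ts}=\frac{\sqrt{N^{(s)}}}{5\sigma^{(s)}}\,\mu^{(s)}(\theta^{(t)}).$$
This matrix has rank $p\le p_i$, and its entries are at most $\sqrt K$ in absolute value. Survival gives $|X_{ts}|\le1$ for $s<t$. Flagging gives $|X_{tt}|\ge(12\sqrt{t_0}-2)/5\ge2\sqrt{t_0}$.

By the spanner property for the rows, $X_{ts}=\langle u_t,x_s\rangle$ with $u_t\in[-1,1]^p$ and $\|x_s\|_\infty\le\sqrt K$. Let $\Sigma_t=\mathbf I/p+\sum_{s<t}x_sx_s^\top$. Then $u_t^\top\Sigma_tu_t\le t_0$, so Cauchy–Schwarz gives $x_t^\top\Sigma_t^{-1}x_t\ge4$. Therefore
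$$5^{t_0}\le\det(p\Sigma_{t_0+1})\le(1+t_0pK)^p .$$
This implies $5^L\le1+Lp_i^2K$, which is false for our choice of $L$.

**Step 3: Completed rounds.** A round ending at level $N$ uses at most $4LN$ episodes. By the stopping rule, its regret is at most
$$8HLN\eta\le8HL\Gamma\sum_{i\text{ flagged}}\frac1{Lp_i}.$$
By Step 2, the completed rounds together cost at most $8HL\Gamma I=O(HL^5IS/\xi)$.

**Step 4: An unfinished round.** If it has completed no level, it costs at most $2HL$. Otherwise let $N$ be its last completed level. By (T2), one of its probes satisfies $|\sum_i\mu_i(\theta)|\ge\eta/2$. Fix this probe.

An index that is not flagged at level $N'$ has $|\mu_i(\theta)|\le14\sqrt{Lp_i}\,\sigma_i/\sqrt{N'}$. An index first flagged at level $N'$ therefore has
$$|\mu_i(\theta)|\le20\sqrt{Lp_i}\,\sigma_i/\sqrt{N'}.$$
For $N'=1$ this follows instead from $\|\mu_i\|_\infty\le\sigma_i$.

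The round did not stop at level $N'$. By Cauchy–Schwarz, the indices first flagged there contribute at most
$$\frac{20}{\sqrt{N'}}\Big(\sum_iL^2p_i^2\sigma_i^2\Big)^{1/2}\Big(\frac{N'\eta}\Gamma\Big)^{1/2}\le20L\sqrt{S\eta/\Gamma}.$$
There are at most $L$ levels, so all flagged indices contribute at most $\sqrt{\eta\xi}/4\le\eta/4$. The indices never flagged contribute at most $14\sqrt{LIS/N}$. It follows that $N\le56^2LIS/\eta^2$. The round has used at most $8LN$ episodes, so its regret is $O(HL^2IS/\xi)$. ∎

## B Proof of Theorem 1

**The instance is admissible.** Attach the stage to each state, so that the features need not depend on $h$. Let $x(s)$ be the lock index of $s$, with $x(s)=1$ outside the locks. Let $P^{(y)}(\cdot\mid s,a)$ be the transition law when the relevant key digit is $y$. If no digit is relevant, these $A$ laws coincide.

Write $\kappa_h(x)$ for the digit of lock $x$ used at stage $h$, or $0$ if there is none. With orthonormal vectors $\mathbf e_{x,y}\in\mathbb R^D$, put
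$$\phi(s'\mid s,a)=\frac1{\sqrt A}\sum_yP^{(y)}(s'\mid s,a)\,\mathbf e_{x(s),y},\qquad\theta_h=\sqrt A\sum_x\mathbf e_{x,\kappa_h(x)}.$$
These reproduce the transitions. They satisfy $\|\theta_h\|_2^2=mA\le D$ and the feature bound of Section 2.

**Regret of a policy.** A policy *opens* a lock if it plays all $\ell$ digits correctly. If it opens $m_i$ locks in block $i$, its value is
$$\lceil H/2\rceil\Big(1-\prod_{i=1}^B\Big(1-\frac1{4B}\Big)(1-qm_i)\Big).$$
Both $(1-\frac1{4B})^B$ and $(1-qm)^B$ are at least $3/4$. The regret in that episode is therefore at least
$$\frac{Hq}4\sum_i(m-m_i). \tag{3}$$

**One message.** Draw all keys independently and uniformly. Fix one lock, in a block starting at stage $t$, and condition on the other keys. In the *reference model*, this lock always returns to $o$ after its first stage. The reference model does not depend on its key.

Fix a policy and a mechanism. Let $p_0$ and $p_1$ be the message densities in the reference and true models, with respect to a common measure. Suppose that the policy plays exactly the first $j$ digits correctly. If $j=0$, then $p_0=p_1$.

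For $j\ge1$, consider the following message densities, all conditional on $s_t=o$:

- $F$, when no lock is entered in this block;
- $Q_i$, for $i\in\{0,j\}$, when the chosen lock is occupied exactly at stages $t+1,\dots,t+i+1$.

With $\lambda=\Pr(s_t=o)$, we have
$$p_1-p_0=\lambda q(Q_j-Q_0),\qquad p_1\ge\lambda(F/2+qQ_0+qQ_j).$$
For $\alpha>0$, write $|Q_j-Q_0|=u+v$, where $u=\min\{|Q_j-Q_0|,\alpha F\}$. Then $\int u^2/F\le\alpha\min\{\alpha,2\}$ and $v\le Q_0+Q_j$. Using $(u+v)^2\le2u^2+2v^2$,
$$\mathrm{KL}(p_0\|p_1)\le\int\frac{(p_1-p_0)^2}{p_1}\le4q^2\alpha\min\{\alpha,2\}+2q\int v. \tag{4}$$

Put $y=(j+1)\epsilon$. If two random trajectories can be coupled at distance at most $j+1$, group privacy shows that their message densities $Q,Q'$ satisfy
$$\int(Q-e^yQ')_+\le(j+1)e^y\delta, \tag{5}$$
and likewise with $Q$ and $Q'$ exchanged.

*Case $j<\ell$.* The trajectories behind $Q_j$ and $Q_0$ both return to $o$ by stage $t+\ell+1$. Since the policy is Markov, each can be coupled with the trajectory behind $F$ at distance at most $j+1$. By (5), we may take $\alpha=2(e^y-1)$ with $\int v\le4(j+1)e^y\delta$. We also have
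$$(e^y-1)\min\{e^y-1,1\}\le2e^y(1-e^{-y})^2\le2e^y(j+1)^2\bar\epsilon^2 .$$
Thus (4) is at most
$$(j+1)^2e^{(j+1)\epsilon}(32q^2\bar\epsilon^2+8q\delta). \tag{6}$$

*Case $j=\ell$.* Let $F^g$ be the message density when no lock is entered and $o$ jumps to $g$ at the end of this block. Then $F^g\le4BF\le HF$. The trajectories behind $Q_\ell$ and $F^g$ can be coupled at distance $\ell+1$. Using $|Q_\ell-Q_0|\le Q_\ell+Q_0$ and (5), take $\alpha=2He^y$ with $\int v\le2(\ell+1)e^y\delta$. Then (4) is at most (6) plus $16q^2He^{(\ell+1)\epsilon}$.

**Averaging over the key.** Exactly $j$ initial digits match with probability at most $A^{-j}$. Put $z=e^\epsilon/A=1-\gamma$. Then
$$\sum_{j\ge1}(j+1)^2z^j\le4z/\gamma^3,\qquad z^{\ell-1}\le\bar\epsilon^2/H .$$
For every fixed policy and mechanism, it follows that
$$\mathbb E_\kappa\mathrm{KL}(p_0\|p_1)\le(144q^2\bar\epsilon^2+32q\delta)/\Lambda. \tag{7}$$

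**All episodes.** Let $\mathbb P_0$ and $\mathbb P_\kappa$ be the laws of the server's seed and messages in the two models. The chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)$ averages over histories drawn from $\mathbb P_0$. These histories are independent of the key, so (7) applies in every episode. Choose
$$q=\min\Big\{\frac1{4mB},\ \frac1{48\bar\epsilon}\sqrt{\frac\Lambda K},\ \frac\Lambda{512K\delta}\Big\}.$$
Then $\mathbb E_\kappa\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $\mathbb P_0$, the expected fraction of episodes whose policy opens this lock is $A^{-\ell}\le1/4$. In the true model it is therefore at most $1/2$. This holds for every lock, so (3) gives average regret at least $KHqmB/8$. The bounds $m\ge D/(2A)$ and $B\ge H/(8\ell)$ finish the proof. ∎

**Proof of Remark 1.** Take $A=\ell=2$. Trajectory-level $(\epsilon,0)$-privacy gives $|Q_j-Q_0|\le e^\epsilon F$ for every $j$, so (4) is at most $8q^2e^\epsilon$. Repeat the last argument with $q=\min\{1/(4mB),\ e^{-\epsilon/2}/(8\sqrt K)\}$. ∎

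## C Randomizers and Proof of Theorem 2

By John's theorem, a function space of dimension at most $p$ has a Euclidean norm satisfying
$$\|z\|_\infty\le|z|\le\sqrt p\,\|z\|_\infty .$$
We use these norms on all test spaces.

**Lemma 4.** Let $z$ be a private vector in a Euclidean space of dimension $P$.

(a) If $|z|\le\alpha$ for a known constant $\alpha$, and $0<\epsilon'\le1$, there is a one-bit report that is $\epsilon'$-private for arbitrary changes of $z$. It yields an unbiased estimate with $|\hat z|^2=O(P\alpha^2/\epsilon'^2)$.

(b) If $|z|\le\alpha$ for a private scale $\alpha>0$, there is a scalar report that yields an unbiased estimate $\hat z$. Its orthogonal projection onto any $p$-dimensional subspace has second moment at most $6p\alpha^2$. For two inputs whose scales differ by a factor of at most $\beta$, the report densities differ by a factor of at most $2^8\beta^3$.

*Proof.* The server draws a uniform unit vector $u$, and the user computes $y=|z|\operatorname{sign}\langle u,z\rangle$. Then $\mathbb E[yu]=\omega z$, where $\omega=\mathbb E|u_1|$. Since $\mathbb Eu_1^2=1/P$ and $\mathbb Eu_1^4\le3/P^2$, Hölder's inequality gives $\omega^2\ge1/(3P)$.

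(a) Send a sign $\chi$ with mean $\tanh(\epsilon'/2)\,y/\alpha$. Set $\hat z=\alpha\chi u/(\omega\tanh(\epsilon'/2))$.

(b) Send $t=y+\alpha\nu$, where $\nu$ is independent with density $\frac32(1+|x|)^{-4}$. This noise has mean $0$ and variance $1$. Set $\hat z=tu/\omega$. The moment bound follows from $\mathbb E[t^2\mid u]\le2\alpha^2$ and the fact that the projection of $u$ has second moment $p/P$.

Because $|y|\le\alpha$, the density of $t$ given $u$ is within a factor $2^4$ of $\frac32\alpha^3(\alpha+|t|)^{-4}$. The logarithm of this expression has derivative in $[-1,3]$ with respect to $\log\alpha$. This proves the density bound. ∎

**One-step tests.** Given a probe $(\pi,\theta,f)$, let $M_h(s_1,\dots,s_h)$ be the expectation of $f$ when the prefix is continued under $(\pi,\theta)$. For $1\le h<H$, put
$$Z_h(\theta')=M_{h+1}(s_1,\dots,s_{h+1})-\sum_{s'}P_{\theta',h}(s'\mid s_h,\pi_h(s_h))\,M_{h+1}(s_1,\dots,s_h,s').$$
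This function is affine in $\theta'_h$, so it lies in a fixed space of dimension at most $b=D+1$. It satisfies $\|Z_h\|_\infty\le1$.

Under $\theta^\star$, the variable $Z_h(\theta^\star)$ has mean zero. Also, $\sum_hZ_h(\theta)=f-\mathbb E^\pi_\theta f$. Releasing each $Z_h$ independently by Lemma 4(a), with $\alpha=\sqrt b$, therefore gives a test family with
$$I\le H,\qquad S=O(Hb^4/\epsilon'^2). \tag{8}$$
For general $f$, the choice $\epsilon'=1/H$ makes the whole message $(1,0)$-private.

**Proof of Theorem 2.** Take $\mathcal F=\{f_0\}$. The past rewards cancel in $Z_h$, which then depends only on $s_h$ and $s_{h+1}$. Each stage affects at most two reports, so $\epsilon'=\bar\epsilon/2$ suffices.

Run Algorithm 1 on $\Theta$. After it returns $\Theta'$, play any policy in $\Pi(\Theta')$ and send nothing. The failure event of Lemma 1 contributes at most $H$ to the expected regret. Hence
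$$\mathbb ER_K=\tilde O\Big(H+\frac{H^3b^4}{\bar\epsilon^2\xi}+HK\xi\Big).$$
Choose $\xi=Hb^2/(\bar\epsilon\sqrt K)$. ∎

## D Proof of Theorem 3

We use two elementary facts about a fixed probe.

First, start at state $s$ in stage $h$, and replace any of the later kernels of $\theta$ by those of some $\theta'\in\Theta_0$. The law of the continuation then changes by at most $\rho_h(s)$ in $\ell_1$ norm. This follows by telescoping over the first replaced kernel.

Second, $\rho_h(s_h)$ is a nonnegative supermartingale under $\theta$, from any starting state. By Ville's maximal inequality, it later exceeds a level $\zeta$ with probability at most $\rho_h(s_h)/\zeta$.

### D.1 Proof of Lemma 2

Write $y=y_{j,c}$ and $U=U_j$. Telescoping gives the exact identity
$$\mathbb E^{[U,\infty)}y=\mathbb E^\varnothing y+\sum_{h=U}^{\max\mathcal B_j-1}\big(\mathbb E^{[h,\infty)}y-\mathbb E^{[h+1,\infty)}y\big). \tag{9}$$
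If $j$ is blind, every continuation has tag $3w$. Then $y=0$ for $c<3w$, and (2) equals (9) for $c=3w$. Assume from now on that $j$ is not blind, so that $\rho_U(s_U)\le\zeta_0$.

The $h$-th summands of (2) and (9) integrate against the same signed measure on prefixes through stage $h+1$. This measure follows $\theta$ before stage $h$ and applies $P_{\theta',h}-P_{\theta,h}$ at stage $h$. Its $\ell_1$ norm is at most $\mathbb E^\varnothing e_h(s_h)$, and these norms sum to at most $\zeta_0$.

The two integrands are expectations of $y$ under continuations that use the same kernels through stage $h+c$. They coincide if $h+c\ge\max\mathcal B_j-1$. Otherwise, the stages $h+1,\dots,h+c+1$ all lie in $\mathcal B_j$, and the two continuations have the same law on them.

If all these $c+1$ states are critical, then $c_j>c$ and $y=0$. If not, stop at the first state that is not critical. From there, each continuation is within $\zeta_1$ in $\ell_1$ norm of the continuation under $\theta$. The integrands therefore differ by at most $2\zeta_1$, which proves the first claim.

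For the second claim, the sum in (2) has absolute value at most $\zeta_0$, by the same bound on the signed measures. Since $U<T_j\le T_{j+1}$, optional stopping gives
$$\mathbb E^\varnothing G_j=0. \tag{10}$$
Let $c^0$ be the number of critical states in $\mathcal B_j$ through stage $U$. Then $y=G_j\mathbf 1\{c^0=c\}$ unless a critical state occurs after $U$. That event has probability at most $\zeta_0/\zeta_1$, so $|\mathbb E^\varnothing y|\le\zeta_0/\zeta_1$. Finally, $\zeta_0/\zeta_1+\zeta_0\le2Y^{-8}$. ∎

### D.2 Proof of Lemma 3

**A uniform bound.** If $j$ is not blind, Lemma 2 and $\sum_cb^{2c}\le2Y^6$ give
$$\Phi_j\le b^{2c_j}|G_j|+4Y^{-2}\le b^{2c_j}|G_j|+1/H. \tag{11}$$
If $j$ is blind, only $Z_{j,3w}$ can be nonzero, and its supremum norm is at most $2$. In both cases $\Phi_j\le2Y^6$. Hence $\alpha_j\le2Y^6$.

**Changing a few states.** Fix a sequence $\tau$. Let $o_j$ be the maximum minus the minimum of $V_h(s_h)$ over $\mathcal B_j$, and put $\bar o_j=o_j+2w/H$. We claim that, for $t=\mathrm{dist}(\tau,\tau')$,
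$$|G_j(\tau')|\le3b^{2t+1}\bar o_j. \tag{12}$$

If $t\ge w/2$, this follows from $|G_j|\le1\le b^w/H$.

If $t<w/2$, the medians $m_j$ and $m_{j+1}$ of $\tau'$ lie in the range of the original values on $\mathcal B_j$. Let $u_0\ge0$ be the least integer with $b^{u_0}/H\ge o_j$, so that $b^{u_0}/H\le b\bar o_j$. In $W_j$ and in $W_{j+1}$, every unchanged stage with offset at least $u_0$ satisfies (1). Each stopping offset is therefore at most $u_0+t$. This also holds if the window ends before offset $u_0+t$.

Each stopped value is thus within $b^{t+1}\bar o_j$ of its median. The medians differ by at most $o_j$, and the intervening rewards contribute at most $2w/H$. This proves (12).

**Sequences without rare states.** Suppose that $\tau$ has no rare state in $\mathcal B_j$. If $t<w$, then $j$ is not blind for $\tau'$, and $c_j(\tau')\le t$. By (11) and (12),
$$\Phi_j(\tau')\le4b^{4t+1}\bar o_j .$$
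If $t\ge w$, then $\Phi_j(\tau')\le2Y^6\le Y^7/H\le b^{7t}\bar o_j$. Together these give
$$\alpha_j(\tau)\le4b\,\bar o_j. \tag{13}$$

**Rare states are unlikely.** Fix $1\le h<H$ and $\theta'\in\Theta_0$, and omit the policy's action from the notation. Let $\psi(s,s')$ be the sign of $(P_{\theta,h}-P_{\theta',h})(s'\mid s)$. The function
$$\psi(s_h,s_{h+1})-\sum_{s'}P_{\theta',h}(s'\mid s_h)\,\psi(s_h,s')$$
takes values in $[-2,2]$ and has mean zero under $\theta'$. Its mean under $\theta$ is $\mathbb E^\pi_\theta\|(P_{\theta,h}-P_{\theta',h})(\cdot\mid s_h)\|_1$. By the warm-up guarantee, this is at most $4\xi_0$.

Apply the spanner property to $\{\theta'_h-\theta_h:\theta'\in\Theta_0\}$. It bounds $e_h$ by a sum of at most $D$ such norms, so $\mathbb E^\pi_\theta e_h(s_h)\le4D\xi_0$. Hence $\rho_1(s_{in})\le4Y\xi_0$. Under $\theta$, the probability of meeting any rare state is at most
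$$4Y\xi_0/\zeta_0=4Y^{-13}.$$

**Summing the variances.** Let $h_j$ and $h'_j$ be the endpoints of $\mathcal B_j$. We have
$$\bar o_j\le2\max_{h\in\mathcal B_j}|M_h-M_{h_j}|+5w/H .$$
Doob's inequality gives
$$\mathbb E^\pi_\theta\bar o_j^2\le32\,\mathbb E^\pi_\theta(M_{h'_j}-M_{h_j})^2+50w^2/H^2 .$$
Each martingale increment belongs to at most three of the sets $\mathcal B_j$, and the total variance is at most $1/4$. Moreover, $J+1\le3H/w\le Y$. Thus $\sum_j\mathbb E^\pi_\theta\bar o_j^2=O(1)$. Combining this with (13),
$$\sum_j\mathbb E^\pi_\theta\alpha_j^2\le16b^2\cdot O(1)+Y\cdot4Y^{12}\cdot4Y^{-13}=O(b^2).\qquad∎$$

### D.3 Privacy and Regret

**The mechanism.** For each $j$, form the vector
$$z_j=\big(b^{2c}p_c^{-1/2}Z_{j,c}\big)_{0\le c\le3w}$$
in the orthogonal direct sum of the spaces $\mathcal L_{j,c}$. Then $|z_j|\le\Phi_j\le\alpha_j$. Release the vectors $z_j$ independently by Lemma 4(b). Undoing the weights gives unbiased estimates $\hat Z_{j,c}$.

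**Privacy.** Changing one stage affects at most three reports, and it changes each of their scales by a factor of at most $b^7$. The privacy loss is therefore at most
$$3\log(2^8b^{21})=63\log b+24\log2\le80\log b,$$
since $b\ge3$. The warm-up messages are $(1,0)$-private. Neither statement depends on the warm-up having succeeded.

**The test conditions.** Put
$$\bar\alpha_j^2=\mathbb E^\pi_\theta\alpha_j^2+4Y^{12}\xi_0,\qquad\sigma_{j,c}=\sqrt6\,p_c\,b^{-2c}\,\bar\alpha_j .$$
The server can compute these numbers. Suppose that $\theta^\star\in\Theta_0$.

*(T3).* The warm-up guarantee and $\alpha_j\le2Y^6$ give $\mathbb E^\pi_{\theta^\star}\alpha_j^2\le\bar\alpha_j^2$. By Lemma 4(b), $\mathbb E|\hat Z_{j,c}|^2\le\sigma_{j,c}^2$. By Lemma 3,
$$\sum_{j,c}p_c^2\sigma_{j,c}^2=6(3w+1)(3wb)^4\sum_j\bar\alpha_j^2=O(w^5b^6).$$

*(T1).* Since $U_j$ is a stopping time, Lemma 2 at $\theta'=\theta^\star$ gives
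$$|\mu_{j,c}(\theta^\star)|\le2\zeta_0\zeta_1=2Y^{-8}/\sqrt K .$$
This suffices, because $\sigma_{j,c}\ge b^{-c}/H\ge Y^{-4}$.

*(T2).* At $\theta'=\theta$, the sum in (2) vanishes. Equation (10) holds whether or not $j$ is blind, so $\sum_cC_{j,c}(\theta)=0$. Hence
$$\sum_{j,c}Z_{j,c}(\theta)=\sum_jG_j=f_0-\mathbb E^\pi_\theta f_0 .$$

We have obtained a test family for $(\Theta_0,\{f_0\})$ with $I=O(H)$ and $S=O(w^5b^6)$. Its largest dimension bound is $3wbY^3$, so $L=O(\log(DHK))$.

**Regret.** By Lemma 1 and (8) with $\epsilon'=1/H$, the warm-up costs
$$\tilde O(H^5b^4/\xi_0)=\tilde O(b^{48}H^{27}K^{1/4}).$$
Next run Algorithm 1 on $\Theta_0$ with the new test family and $\xi=b^3\sqrt{H/K}$. After it returns $\Theta'$, play any policy in $\Pi(\Theta')$. These two parts cost
$$\tilde O(H+H^2b^6/\xi+HK\xi)=\tilde O(b^3H^{3/2}\sqrt K).$$
The two failure events add at most $2H$ to the expected regret. ∎
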